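# On Learning Unknown Structure under Coordinate-level Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation and data recovery when an adversary overwrites individual entries of the samples and the dependencies among coordinates are unknown. We prove that every Gaussian on $\mathbb R^n$, however ill-conditioned or singular, can be learned to error $4\alpha+\epsilon$ in Hamming transport distance from $\tilde O(n^2/\epsilon^2)$ samples in which an $\alpha$-fraction of the entries has been replaced adaptively. This sample size is optimal up to a logarithm. It follows that, for every covariance and every norm, not knowing the covariance costs a mean estimator at most a constant factor in the corruption budget. We also give a polynomial-time algorithm for the case where the adversary controls a randomly located constant fraction of the entries. From $\tilde O(k)$ samples, it recovers approximately rank-$k$ data outside $\tilde O(k)$ coordinates and $\tilde O(k)$ samples. It requires no incoherence or conditioning of the unknown subspace.

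## 1 Introduction

Errors in a data table often affect single cells. When the table has many attributes, even a small rate of such errors leaves no sample intact, and estimators that discard suspicious samples have nothing left to use.

Liu, Park, Rekatsinas and Tzamos (2021) showed that dependencies among the coordinates, which they call *structure*, can offset this damage. Suppose the samples are $x=Az$ for a known $A\in\mathbb R^{n\times r}$ and a Gaussian $z$. Then corrupting a $\rho$-fraction of each coordinate causes mean estimation error only $O(\rho n/m_A)$, where $m_A$ measures the redundancy of $A$.

A data cleaning system, however, must learn the structure from the corrupted table itself. For unknown $A$, their guarantees cover only missing entries and assume infinitely many samples. When $m_A=\Theta(n)$, they also require $\rho=O(1/n)$. They leave replacements with unknown structure as an open problem.

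**Problem Summary.** We observe samples from an arbitrary unknown Gaussian after some entries have been replaced. We ask whether its structure can be exploited as well as if it were known, how many samples this takes, and when it can be done in polynomial time.

**Main Contributions.** First, we answer the statistical question for the fully adaptive adversaries of Liu et al. Every Gaussian can be learned in their distance $d_{\rm ENTRY}$, with optimal error up to a constant and optimal sample size up to a logarithm (Theorem 1). For every covariance and every norm, the resulting mean estimate is at least as accurate as the best estimator that knows the covariance, has unlimited data, and faces five times the budget (Corollary 1). In particular, the error $O(\rho n/m_A)$ is attainable under replacements with $A$ unknown, for all $\rho<m_A/(30n)$ (Corollary 2).

Second, we give a polynomial-time recovery algorithm for unknown structure (Theorem 2). The adversary writes arbitrary values into a random constant fraction of the cells, and into some further cells of its own choice. The closest earlier result, by Kong, Qiao and Sen (2023), tolerates $O(\sqrt{n/r})$ randomly located replacements per sample. We tolerate $\Omega(n)$, for ranks up to $n$ divided by a squared logarithm. For exact structure with enough redundancy, the mean can then be estimated essentially at the rate of clean data (Corollary 4).

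The estimator of Theorem 1 is not computationally efficient. Theorem 2 needs the bulk of the corrupted locations to be random, and the constant fraction it tolerates is small.

## 2 Background and Motivation

The clean samples $x_1,\dots,x_N$ are the columns of $X\in\mathbb R^{n\times N}$. For $O\subseteq[n]$, we write $x_O$, $\Sigma_O$ and $P_O$ for the restriction, principal submatrix and marginal. Gaussians may be singular, and the Mahalanobis norm $\|v\|_\Sigma$ is infinite outside the range of $\Sigma$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

**Coordinate-level Corruption.** Both adversaries of Liu et al. inspect $X$ before acting. Adversary $\mathcal A_2^\rho$ replaces at most $\rho N$ entries of each row. Adversary $\mathcal A_3^\alpha$ replaces at most $\alpha nN$ entries in total. Missing entries are a special case, since they can be filled with zeros.

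**Distribution Shift.** For a probability vector $w$ on $[n]$, let
$$h_w(x,y)=\sum_i w_i\mathbf 1[x_i\ne y_i],\qquad d_w(P,Q)=\inf \mathbb E\,h_w(x,y),$$
where the infimum is over couplings of $P$ and $Q$. For matrices, $h_w(X,Y)$ is the average over columns. On $\mathbb R^O$, the sum runs over $i\in O$.

The distance $d^1_{\rm ENTRY}$ is $d_w$ for uniform $w$. The distance $d^\infty_{\rm ENTRY}$ is the infimum over couplings of $\max_i\Pr[x_i\ne y_i]$. The attainable vectors of disagreement probabilities form a convex set, so $d^\infty_{\rm ENTRY}=\max_w d_w$ by the minimax theorem.

Each $d_w$ satisfies the triangle inequality and is at most $d_{\rm TV}$. Extending a coupling of marginals gives
$$d_w(P,Q)\le d_w(P_O,Q_O)+\sum_{i\notin O}w_i. \tag{1}$$

**Linear Structure.** In the model $x=Az$, the vector $z\in\mathbb R^r$ is a non-degenerate Gaussian. The quantity $m_A$ is the least number of rows whose removal lowers the rank of $A$. Equivalently, it is the smallest support size of a nonzero vector in the range of $A$.

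**Motivation.** Structure helps most when the covariance is singular or nearly so. A bound on the condition number would therefore exclude the cases of interest. Without such a bound, the class of Gaussians has no finite cover. Under sample-level corruption, one avoids this difficulty by using clean samples to locate the covariance roughly. Here there may be no clean sample. Nor can we whiten the data, since a change of basis spreads one wrong entry over all coordinates.

## 3 Information Theoretic Analysis

In this section, $d$ and "budget $\alpha$" mean either $d^1_{\rm ENTRY}$ and $\mathcal A_3^\alpha$, or $d^\infty_{\rm ENTRY}$ and $\mathcal A_2^\alpha$. All proofs are in Section 7.

### 3.1 Learning an Arbitrary Gaussian

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2)$ and*
$$N\ge C\,\frac{n^2\ln(n/\epsilon)+\ln(1/\delta)}{\epsilon^2}.$$
*There is an estimator with the following property. For every Gaussian $P$ on $\mathbb R^n$, given $N$ samples corrupted with budget $\alpha$, it returns a Gaussian $\hat P$ such that $d(P,\hat P)\le4\alpha+\epsilon$ with probability at least $1-\delta$.*

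The sample size is optimal up to the logarithm, even on clean data. For a generic $A$ with $r=\lceil n/2\rceil$, Theorem 4 of Liu et al. gives $d\ge d_{\rm TV}/2$ among distributions on the range of $A$. Learning an $r$-dimensional Gaussian to small total variation error $\epsilon$ takes $\Omega(r^2/\epsilon^2)$ samples (Devroye et al., 2020). An error of order $\alpha$ is also unavoidable, by the coupling in Proposition 1 below.

### 3.2 The Estimator

We define when a data matrix is *typical* for a Gaussian. The estimator returns any Gaussian that has a typical matrix within the corruption budget of the observed data.

The difficulty is to rule out a non-compact family of competing Gaussians with finitely many tests. We show that any competitor must overlap with the truth, at least exponentially weakly, on one large set of coordinates. This very weak overlap already confines its marginal to a family of metric entropy $\tilde O(n^2)$.

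Fix $\epsilon\le1/32$, and put $\ell=\ln(n/\epsilon)$ and $q=\lceil(100\cdot2^n/\epsilon)^2\rceil$. An ellipsoid is a set
$$\mathcal E(\nu,S)=\{x:(x-\nu)(x-\nu)^\top\preceq S\},\qquad S\succeq0.$$
Its projection onto $O$ is $\mathcal E_O=\mathcal E(\nu_O,S_O)$. For $P=\mathcal N(\mu,\Sigma)$ on any $\mathbb R^O$, let $\mathcal E[P]=\mathcal E(\mu,(n/\epsilon)\Sigma)$. Markov's inequality gives $P(\mathcal E[P])\ge1-\epsilon$.

**Definition 1 (neighbors).** Gaussians $P,Q$ on $\mathbb R^O$ are neighbors if $P(\mathcal E[Q])>1/q$ and $Q(\mathcal E[P])>1/q$.

**Lemma 1.** *The neighbors of any Gaussian can be covered by $\exp(Cn^2\ell)$ total variation balls of radius $\epsilon/3$ centered at Gaussians.*

For each $O$, fix a maximal set of Gaussians on $\mathbb R^O$ with pairwise total variation distances above $\epsilon$. Let $\pi(Q)$ be a member within $\epsilon$ of $Q$. Also fix an $\epsilon$-net $\mathcal W$ of the probability vectors in $\ell_1$, of size at most $(3/\epsilon)^n$.

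For each $w\in\mathcal W$ and each ordered pair $(Q,Q')$ of members, fix functions $f,g:\mathbb R^O\to[0,1]$ with
$$f(x)-g(y)\le h_w(x,y)\ \text{ for all }x,y,\qquad \mathbb E_Qf-\mathbb E_{Q'}g\ge d_w(Q,Q')-\epsilon. \tag{2}$$
Kantorovich duality for lower semicontinuous costs (Villani, 2009, Theorem 5.10) gives bounded continuous functions satisfying (2). Shifting both so that $\inf g=0$, and then truncating to $[0,1]$, preserves (2).

Let $\mathcal F(P)$ collect these functions over all $O$, all $w\in\mathcal W$, and both orders of every pair $\pi(P_O),\pi(Q)$ in which $Q$ is a neighbor of $P_O$.

**Definition 2 (typical data).** $X$ is typical for $P$ if the following hold.

1. At most $2\epsilon N$ columns lie outside $\mathcal E[P]$.
2. For every ellipsoid $\mathcal E$, at most $\epsilon N$ columns $x_j$ admit a set $O$ with $(x_j)_O\in\mathcal E_O$ and $P_O(\mathcal E_O)\le1/q$.
3. Every function in $\mathcal F(P)$ has empirical mean within $\epsilon$ of its mean under $P$.

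**Lemma 2.** *For $N$ as in Theorem 1, an i.i.d. sample from $P$ is typical for $P$ with probability at least $1-\delta$.*

**Lemma 3.** *If $X$ is typical for $P$ and $X'$ is typical for $P'$, then for every $w$,*
$$d_w(P,P')\le2h_w(X,X')+16\epsilon.$$

### 3.3 Mean Estimation with Unknown Structure

Let $P+v$ be the translate of $P=\mathcal N(\mu,\Sigma)$ by $v$. For any norm or seminorm, define
$$\mathrm{opt}_\Sigma(\beta)=\tfrac12\sup\{\|v\|:d(P,P+v)<2\beta\}.$$
A standard coupling argument shows that this error is unavoidable at budget $\beta$, even with $\Sigma$ known and unlimited data.

**Proposition 1.** *If $d(P,P+v)<2\beta$, an adversary with budget $\beta$ can force any estimator to have error at least $\|v\|/2$ on one of $P$ and $P+v$, with probability at least $1/2-o(1)$ as $N\to\infty$.*

**Corollary 1.** *Run the estimator of Theorem 1 with $\epsilon=\alpha/2$, and let $\hat\mu$ be the mean of $\hat P$. With probability at least $1-\delta$, simultaneously for all norms and seminorms,*
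$$\|\hat\mu-\mu\|\le\mathrm{opt}_\Sigma(5\alpha).$$

**Corollary 2.** *Let $x=Az$ with $A$ unknown, and let the samples be corrupted by $\mathcal A_2^\rho$ with $\rho<m_A/(30n)$. From $\tilde O(n^2/\rho^2)$ samples, the same estimator achieves $\|\hat\mu-\mu\|_\Sigma=O(\rho n/m_A)$ with high probability.*

This is the bound that Liu et al. obtain when $A$ is known. The range of $\rho$ agrees with theirs up to a constant.

## 4 Efficient Algorithms

We now turn to the recovery step of the recover-then-estimate approach. Exact recovery from arbitrarily placed replacements is NP-hard in general, even for known $A$ (see Liu et al., Section 4.2). We therefore let chance choose most of the locations. Throughout this section, $\lambda=\ln(3nN)$.

**Definition 3 (semi-random adversary $\mathcal A_4^{\rho,s}$).** Each entry is *exposed* independently with probability at most $\rho$. After seeing the samples and the exposed set $\Omega$, the adversary replaces any exposed entries by arbitrary values. It may also replace up to $s$ further entries of each sample, with at most $\rho N$ further entries in each coordinate.

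### 4.1 Recovery with Unknown Structure

**Definition 4 (resilience).** A matrix is $b$-resilient if every $y$ in its row space has at most a $1/6400$ fraction of $\|y\|_2^2$ on any $b$ entries.

Resilience says that no small group of samples dominates a linear feature. Multiplying on the left by any matrix preserves it. Thus it holds for Gaussian samples $x=Az$ whatever $A$ is, with $b=\Omega(N)$, once $N\ge Cr$.

**Theorem 2.** *Let $\Omega\subseteq[n]\times[N]$ contain each position independently with probability at most $10^{-4}$. With probability at least $1-1/(nN)$, the following holds for all integers $1\le k\le n$, $0\le s\le n$ and $Ck\lambda^2\le b\le N$, all $\sigma>0$ and $\kappa\ge2$, and all matrices $M=L+F+E$ such that:*

- *$L$ has rank at most $k$ and is $b$-resilient;*
- *$\|F\|_F\le\sigma$ and $\|L\|_F,\|E\|_F\le\kappa\sigma$;*
- *$E$ has at most $b/2$ nonzero entries per row, and at most $s$ nonzero entries outside $\Omega$ per column.*

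*Given $M$ and the parameters, Algorithm 1 runs in time $\mathrm{poly}(n,N,\log\kappa)$. It returns a matrix $W$ and a set $I\subseteq[n]$ such that, for some $J\subseteq[N]$,*
$$n-|I|\le Ck(s+\lambda^2),\qquad N-|J|\le Ck\lambda^2,\qquad\|(W-L)_{I\times J}\|_F\le9\sigma.$$

The column space of $L$ and the noise $F$ are arbitrary. When $F=0$, the running time is polynomial in the number of bits of accuracy. We count arithmetic operations and eigendecompositions as exact.

For $s=0$, the number of exceptional coordinates is optimal up to the factor $\lambda^2$, because $k$ independent coordinates cannot be repaired at all. Some assumption like resilience is also to be expected. Planted clique is a rank-one instance of low-rank plus sparse decomposition (Chen, 2015), and its planted matrix is not resilient.

### 4.2 The Algorithm

Rescale so that $\sigma=1$. The algorithm maintains a matrix $\Gamma\succeq0$ of learned directions and a diagonal matrix $D$ of per-coordinate uncertainties, with all $D_{ii}\ge1$. Write
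$$Z=\Gamma+D,\qquad H=\mathrm{Id}-D^{1/2}Z^{-1}D^{1/2}.$$
Then $0\preceq H\preceq\mathrm{Id}$. The matrix $H$ is the hat matrix of a ridge regression, and $H_{ii}$ is the leverage of coordinate $i$.

Put $\gamma=c/(s+\lambda^2)$ and $m=\lceil Ck\lambda^2\rceil$, with constants fixed in the proof of Lemma 4. Call the state *balanced* if $\operatorname{tr}H\le16k$ and all $H_{ii}\le\gamma$. Call a matrix $\omega\in[0,1]^{n\times N}$ a *feasible mask* if
$$\sum_j\omega_{ij}\le b\ \text{ for every row }i,\qquad H\operatorname{diag}(\omega_{\cdot j})H\preceq\tfrac1{30}\mathrm{Id}\ \text{ for every column }j. \tag{3}$$
A mask marks the entries to be repaired. Optimizing a linear function over feasible masks is a semidefinite program.

**Algorithm 1: Recovery with unknown structure.**
Set $T_0=\lceil2\log_2\kappa\rceil$, $\Gamma=0$ and $D=2^{T_0}\mathrm{Id}$. Repeat the following for $T=4T_0$ rounds.

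1. *Clean.* Let $\bar M=D^{-1/2}M$ and $E_0=0$. For $t=0,\dots,T_0-1$:
   - set $R=HE_t+(\mathrm{Id}-H)\bar M$;
   - find a feasible mask $\omega$ that maximizes $\sum\omega_{ij}R_{ij}^2$ to within $1/2$;
   - set $(E_{t+1})_{ij}=\omega_{ij}R_{ij}$.

   Record $W=M-D^{1/2}E_{T_0}$ and $I=\{i:D_{ii}=1\}$.
2. *Learn.* Let $Y$ be $Z^{-1/2}W$ with its $m$ longest columns set to zero. Let $\Pi$ project onto the top $k$ left singular vectors of $Y$. Add $3Z^{1/2}\Pi Z^{1/2}$ to $\Gamma$.
3. *Shrink.* Halve $\Gamma$, and halve every $D_{ii}$ that exceeds $1$.
4. *Balance.* Until the state is balanced, double all of $D$ if $\operatorname{tr}H>16k$, and otherwise double one $D_{ii}$ with $H_{ii}>\gamma$.

Return the recorded pair $(W,I)$ with the largest $|I|$.

The analysis has four parts. The first shows that almost all true corruption patterns are feasible in *every* balanced state. This uniformity is needed because the adversary influences the state.

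**Lemma 4.** *With probability at least $1-1/(nN)$ over $\Omega$, the following holds for every balanced state and every $E$ as in Theorem 2. There is a set $J$ of at least $N-m$ columns on which the indicator of the support of $E$ satisfies the column constraint in (3).*

We work on this event, and take the constant in Theorem 2 large enough that $b\ge2m$.

**Lemma 5.** *If the state is balanced and $\|Z^{-1/2}L\|_F^2\le6400$, then Step 1 gives $\|D^{-1/2}(W-L)_{[n]\times J}\|_F\le9$.*

**Lemma 6.** *The hypotheses of Lemma 5 hold at the start of every round.*

**Lemma 7.** *Step 4 makes $O(kT/\gamma)$ doublings in total, and some round has $n-|I|\le8k/\gamma$.*

Step 4 distrusts a high-leverage coordinate but never discards it. A determinant potential charges each doubling to the $k$ directions added per round. This is why the number of lost coordinates does not grow with the accuracy or the condition number.

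### 4.3 Recovery and Mean Estimation for Gaussians

The following corollaries assume corruption by $\mathcal A_4^{\rho,s}$ with $\rho\le\rho_0$, where $\rho_0>0$ is an absolute constant.

**Corollary 3 (arbitrary covariance).** *Let the samples come from $\mathcal N(\mu,\Sigma)$, and let $N\ge Ck\lambda^2$. Suppose we are given $B\ge\max_i\{|\mu_i|,\sqrt{\Sigma_{ii}}\}$ and an upper bound $\tau>0$ on the sum of all but the $k$ largest eigenvalues of $\Sigma$. In time $\mathrm{poly}(n,N,\log(2+B^2/\tau))$ we can compute $W$ and $I$ such that, with probability $1-O(1/N)$,*
$$\tfrac1N\|(W-X)_{I\times J}\|_F^2\le C\tau$$
*for sets $I,J$ of the sizes given in Theorem 2.*

With exact structure and enough redundancy, the exceptional coordinates can be repaired too. Let $B\ge1$ be a known bound as above. Assume also that, whenever fewer than $m_A$ rows of $A$ are removed, each removed row is a combination of the remaining rows with a coefficient vector of norm at most $B$. For rational $A$, Cramer's rule shows that this last condition holds with $\log B$ polynomial in the bit length.

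**Corollary 4 (exact structure).** *Let $x=Az$ with $A$ unknown, $m_A\ge Cr(s+\lambda^2)$ and $N\ge Cr^2\lambda^4$. For any $\zeta\in(0,1)$, an algorithm running in time $\mathrm{poly}(n,N,\log(B/\zeta))$ achieves the following with probability at least $0.9$. It recovers all but $Cr\lambda^2$ samples to Euclidean error $\zeta$, and it outputs $\hat\mu$ with*
$$\|\hat\mu-\mu\|_{\Sigma+\zeta^2\mathrm{Id}}\le C\sqrt{(r+\lambda)/N}.$$

The replacement algorithm of Liu et al. needs $A$ and corrects $O(m_A\ln r/r)$ entries per sample. Corollary 4 does not need $A$. It corrects $\Omega(m_A/r)$ chosen entries together with $\Omega(n)$ randomly located ones.

Without any redundancy assumption, we still obtain a small $\ell_1$ error.

**Corollary 5.** *Suppose $\Sigma$ has rank at most $k$, and $|\mu_i|,\Sigma_{ii}\le1$ for all $i$. Let $s=0$, $\rho\ge1/n$ and $N\ge\max\{n,Ck\lambda^2\}$. A polynomial-time algorithm achieves $\frac1N\sum_j\|\hat x_j-x_j\|_1=\tilde O(k\rho)$ with probability $1-O(1/N)$.*

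Kong et al. obtain this rate, in expectation for each sample, under the condition $k(\rho n)^2=O(n)$. They also show that the rate is nearly optimal. Corollary 5 removes their condition for the average error.

## 5 Related Work

**Entry-level Corruption.** Independent cellwise contamination was introduced by Alqallaf et al. (2009). Pacreau and Lounici (2023) study covariance estimation under cellwise contamination in operator norm. Diakonikolas et al. (2026) characterize linear regression under $\mathcal A_2^\rho$ for isotropic covariates. Hu and Reingold (2021) combine outliers with missing entries whose locations are fixed in advance. Bhattacharyya et al. (2025) learn Gaussians under a known self-censoring rule, with a sample size that depends on the condition number.

**Data Recovery.** Principal component pursuit corrects a constant fraction of randomly located errors when the low-rank matrix is incoherent (Candès et al., 2011). Netrapalli et al. (2014) allow arbitrary locations, at a rate inversely proportional to the product of rank and coherence. Kelner et al. (2023) avoid incoherence in matrix completion by giving up some rows and columns, and Theorem 2 adopts that form of guarantee. Kong et al. (2023) is the closest work to Section 4.

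**Techniques.** Our estimator follows the testing and minimum distance tradition (Birgé, 1983; Yatracos, 1985; Donoho and Liu, 1988). The long ghost sample in Lemma 2 is a device from the theory of $\epsilon$-nets (Komlós et al., 1992).

Step 1 of Algorithm 1 combines iterative thresholding (Bhatia et al., 2015) with a spectral constraint on the discarded entries, as in Chen et al. (2021). Rescaling to reduce leverage appears in Hardt and Moitra (2013) and Cohen et al. (2015). Diakonikolas et al. (2021) use it for regression with randomly located errors and a known design. Lemma 4 uses hyperplane rounding (Goemans and Williamson, 1995) and a level-set argument in the style of Haviv and Regev (2016).

## 6 Conclusion

For Gaussian data, unknown structure can be learned under fully adaptive replacements with essentially the number of samples that clean data require. When most corrupted locations are random, low-rank structure can also be exploited in polynomial time, without incoherence. It remains open whether the algorithmic result extends to every $\rho<1/2$ and to rank linear in $n$.

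## 7 Supplementary Material

### 7.1 Proof of Lemma 1

Neighbors give positive mass to each other's affine supports, so these supports coincide. Choose coordinates on the common support in which $P$ is standard, and write a neighbor as $Q=\mathcal N(\nu,S)$. Let $s_i^2$ be the eigenvalues of $S$, and let $R=\sqrt{n/\epsilon}$.

Enclose each ellipsoid in a box aligned with the eigenvectors of $S$. This gives
$$1/q\le\prod_i\min(1,Rs_i),\qquad1/q\le\prod_i\min(1,R/s_i).$$
Therefore
$$\sum_i|\ln s_i|\le2\ln q+2n\ln R\le Cn\ell. \tag{4}$$
The two ellipsoids intersect, so $\|S^{-1/2}\nu\|_2\le R(1+\max_i s_i^{-1})\le e^{Cn\ell}$.

We describe $S$ approximately by a short sequence of rank-one moves. For a reference matrix $S_0\succ0$, put
$$\Psi(S_0)=\ln\det\tfrac{S_0+S}{2}-\tfrac12\ln\det S_0-\tfrac12\ln\det S.$$
Concavity of $\ln\det$ gives $\Psi\ge0$, and (4) gives $\Psi(\mathrm{Id})\le Cn\ell$.

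Let $S'=S_0^{-1/2}SS_0^{-1/2}$. For a unit vector $v$, replacing $S_0$ by $S_0^{1/2}(\mathrm{Id}+tvv^\top)S_0^{1/2}$ changes $\Psi$ by
$$\ln(1+ta)-\tfrac12\ln(1+t),\qquad\text{where }a=v^\top(\mathrm{Id}+S')^{-1}v.$$
Take $v$ from a fixed $1/20$-net of the sphere, of size at most $41^n$.

- If $S'$ has an eigenvalue above $9$, some $v$ has $a\le1/4$. Take $t=1$.
- If $S'$ has an eigenvalue below $1/9$, some $v$ has $a\ge3/4$. Take $t=-1/2$.

Either move lowers $\Psi$ by more than $0.1$. Starting from the identity, after $O(n\ell)$ moves we therefore have $S_0/9\preceq S\preceq9S_0$. Only $\exp(Cn^2\ell)$ reference matrices can be reached in this many moves.

In coordinates where the final $S_0$ is the identity, $S$ has spectrum in $[1/9,9]$ and $\|\nu\|_2\le e^{Cn\ell}$. Round their entries to multiples of $c\epsilon/n$. By the Gaussian relative entropy formula and Pinsker's inequality, this moves $Q$ by at most $\epsilon/3$ in total variation. There are at most $\exp(Cn^2\ell)$ rounded pairs for each $S_0$. ∎

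### 7.2 Proof of Lemma 2

*Condition 1* follows from Hoeffding's inequality.

*Condition 2.* Let $t=\lceil\epsilon N\rceil$. Fix $t$ sample indices, say $1,\dots,t$, and sets $O_1,\dots,O_t$. Let $\mathcal B$ be the event that one ellipsoid $\mathcal E$ satisfies
$$(x_j)_{O_j}\in\mathcal E_{O_j}\quad\text{and}\quad P_{O_j}(\mathcal E_{O_j})\le1/q\qquad\text{for all }j\le t.$$

Join each $x_j$ with $q-1$ independent ghost samples to form group $j$. Say that $\mathcal E$ *captures* a point $y$ of group $j$ if $y_{O_j}\in\mathcal E_{O_j}$. On $\mathcal B$, a fixed witness captures at most $t$ ghosts in expectation. By Markov's inequality, $\Pr[\mathcal B]\le2\Pr[\mathcal B']$, where $\mathcal B'$ is the event that some ellipsoid captures all $t$ real points and at most $3t$ points in total.

We may draw the groups first and then choose the real point uniformly in each group. Consider a fixed set with $c_j$ points in group $j$, where $\sum c_j\le3t$. It contains all real points with probability $\prod_j(c_j/q)\le(3/q)^t$.

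It remains to count the sets that ellipsoids can capture. An ellipsoid has $v=n(n+3)/2$ parameters. A symmetric matrix is positive semidefinite exactly when all elementary symmetric functions of its eigenvalues are nonnegative. Hence capture of a given point is decided by the signs of at most $n$ polynomials of degree at most $2n$ in the parameters.

A family of $u\ge v$ polynomials of degree at most $\Delta$ in $v$ variables has at most $(8e\Delta u/v)^v$ sign patterns, zeros included (Warren, 1968; Goldberg and Jerrum, 1995). Since $16en^2\le q$ and $t\ge4v$, the number of captured sets is at most
$$(16en^2tq/v)^v\le e^tq^{2v}\le e^tq^{t/2}.$$
Thus $\Pr[\mathcal B]\le2(3e/\sqrt q)^t$.

There are at most $(e2^n/\epsilon)^t$ choices of indices and sets. By the choice of $q$, Condition 2 fails with probability at most $2(3e^2/100)^t\le2\cdot4^{-t}$.

*Condition 3.* Fix $O$, and cover the neighbors of $P_O$ as in Lemma 1. If $Q$ lies in the ball centered at $Q_0$, then $d_{\rm TV}(\pi(Q),Q_0)\le2\epsilon$. Since $1-3\epsilon>1/q$, the Gaussians $\pi(Q)$ and $Q_0$ are neighbors.

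Apply Lemma 1 again to each $Q_0$. Every resulting ball contains at most one member of the separated set. So $\pi(Q)$ takes at most $\exp(Cn^2\ell)$ values. Summing over $O$ and $w$ gives $|\mathcal F(P)|\le\exp(Cn^2\ell)$. Hoeffding's inequality and a union bound complete the proof. ∎

### 7.3 Proof of Lemma 3

Let $O_j$ be the set of coordinates on which $x_j$ and $x'_j$ agree. Discard the indices that are exceptional in Condition 1 for either matrix. Also discard those exceptional in Condition 2, applied to $X$ with $\mathcal E[P']$ and to $X'$ with $\mathcal E[P]$. At least $(1-6\epsilon)N$ indices remain.

Take a remaining $j$ and let $O=O_j$. Then $(x_j)_O=(x'_j)_O\in\mathcal E[P'_O]$, so $P_O(\mathcal E[P'_O])>1/q$. The symmetric statement also holds. Hence $P_O$ and $P'_O$ are neighbors.

Fix $w\in\mathcal W$ and write $h=h_w(X,X')$. By averaging, and since $h_w\le1$, some remaining $j$ has $h_w(x_j,x'_j)\le h+6\epsilon$. Let $O=O_j$, and let $f,g$ be the functions in (2) for the pair $(\pi(P_O),\pi(P'_O))$. Both functions belong to both $\mathcal F(P)$ and $\mathcal F(P')$. Therefore
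$$\begin{aligned}d_w(P_O,P'_O)&\le\mathbb E_{\pi(P_O)}f-\mathbb E_{\pi(P'_O)}g+3\epsilon\\&\le\mathbb E_{P_O}f-\mathbb E_{P'_O}g+5\epsilon\\&\le\frac1N\sum_{l}\big[f((x_l)_O)-g((x'_l)_O)\big]+7\epsilon\ \le\ h+7\epsilon.\end{aligned}$$
By (1), $d_w(P,P')\le2h+13\epsilon$. Passing from $\mathcal W$ to an arbitrary $w$ costs another $3\epsilon$. ∎

### 7.4 Proof of Theorem 1

Use Definition 2 with $\epsilon/16$ in place of $\epsilon$. On the event of Lemma 2, the pair $(P,X)$ is a valid choice for the estimator, so a choice $(\hat P,X')$ exists.

Both $X$ and $X'$ are within budget of the observed matrix. Hence $h_w(X,X')\le2\alpha$, for uniform $w$ under $\mathcal A_3^\alpha$ and for every $w$ under $\mathcal A_2^\alpha$. Lemma 3 gives the result, whichever valid pair is chosen. ∎

### 7.5 Proof of Proposition 1

Draw independent pairs $(x_j,y_j)$ from a coupling of $P$ and $P+v$ with cost below $2\beta$. For each $j$, show $x_j$ or $y_j$ according to a fair coin. The adversary can produce this output from either clean sample, with expected budget below $\beta$. By the law of large numbers, it exceeds the budget with probability $o(1)$. No estimate is closer than $\|v\|/2$ to both means. ∎

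### 7.6 Proof of Corollaries 1 and 2

Let $v=2(\hat\mu-\mu)$. The reflection $x\mapsto2\hat\mu-x$ preserves every $h_w$, fixes $\hat P$, and maps $P$ to $P+v$. Hence
$$d(P,P+v)\le2d(P,\hat P)\le9\alpha<10\alpha.$$
This proves Corollary 1.

For Corollary 2, couple $x\sim P$ and $y\sim P+v$ so that each coordinate differs with probability at most $\beta=10\rho<m_A/(3n)$. The difference $e=y-x$ lies in the coset $v+\operatorname{range}(A)$. This coset contains at most one vector with fewer than $m_A/2$ nonzero entries. By Markov's inequality, such a vector $e_0$ exists, and $\Pr[e=e_0]\ge1-2\beta n/m_A>1/3$.

If $e_0\ne0$, some coordinate would differ with probability above $\beta$. So $e_0=0$ and $v\in\operatorname{range}(A)$. Every nonzero value of $e$ then has at least $m_A$ nonzero entries, which gives
$$d_{\rm TV}(P,P+v)\le\beta n/m_A<1/3.$$
In this range, the total variation distance is of order $\|v\|_\Sigma$. ∎

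### 7.7 Proof of Lemma 4

Put $p=10^{-4}$. We first prove a uniform inequality. With probability at least $1-1/(nN)$, for all nonempty $I'\subseteq[n]$ and $J'\subseteq[N]$, and all matrices $G_{ij}=\langle a_i,u_j\rangle$ on $I'\times J'$ with $\|a_i\|_2,\|u_j\|_2\le1$,
$$\sum_{(i,j)\in\Omega}G_{ij}^2\le43p\,\|G\|_F^2+C_1(|I'|+|J'|)\lambda^2. \tag{5}$$

Let $v=|I'|+|J'|$. By appending two orthogonal coordinates, we may assume that all vectors have unit length. Let $\theta$ range over $1/2,1/4,\dots$, down to the first value below $1/(nN)$.

Record the signs of each vector against $\lceil C\lambda/\theta^2\rceil$ random hyperplanes. Each hyperplane separates $a_i$ from $u_j$ with probability $\arccos(G_{ij})/\pi$. By Hoeffding's inequality, for some choice of hyperplanes these signs determine a matrix $\tilde G$ with $|\tilde G_{ij}-G_{ij}|\le\theta/4$ everywhere.

The set $B_\theta=\{(i,j):|\tilde G_{ij}|\ge3\theta/4\}$ contains every entry with $|G_{ij}|\ge\theta$, and only entries with $|G_{ij}|\ge\theta/2$. It is determined by $I'$, $J'$ and the signs. For given $v$ and $\theta$, it therefore belongs to a fixed family of at most $\exp(Cv\lambda/\theta^2)$ sets.

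For a fixed set $B$, we have $\mathbb E\,e^{|\Omega\cap B|}\le e^{2p|B|}$, and so
$$\Pr\big[|\Omega\cap B|\ge2p|B|+u\big]\le e^{-u}. \tag{6}$$
A union bound over $v$, $\theta$ and the families shows that, with the required probability, every such set satisfies $|\Omega\cap B_\theta|\le2p|B_\theta|+Cv\lambda/\theta^2$.

Entries below the last level contribute at most $1$ in total. Thus
$$\sum_\Omega G_{ij}^2\le1+\sum_\theta4\theta^2|\Omega\cap B_\theta|\le8p\sum_\theta\theta^2|B_\theta|+Cv\lambda^2.$$
Since $\sum_\theta\theta^2|B_\theta|\le\frac{16}3\|G\|_F^2$, this proves (5).

Now fix a balanced state. Call column $j$ *spoiled* if some unit vector $u_j$ satisfies
$$\sum_{i:(i,j)\in\Omega}(Hu_j)_i^2>1/60.$$
Let $J'$ be the set of spoiled columns. We have $(Hu_j)_i=\langle He_i,u_j\rangle$ and $\|He_i\|_2^2\le H_{ii}$.

For $a\ge0$, let $I_a$ be the set of rows with $H_{ii}\in(\gamma2^{-a-1},\gamma2^{-a}]$. Rows with $H_{ii}=0$ contribute nothing. Apply (5) to each $I_a\times J'$ after rescaling, and sum over $a$. Using $\|Hu_j\|_2\le1$ and $\operatorname{tr}H\le16k$, we get
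$$\frac{|J'|}{60}\le43p|J'|+C_1\lambda^2\sum_a\gamma2^{-a}(|I_a|+|J'|)\le43p|J'|+C_1\lambda^2(32k+2\gamma|J'|).$$

Choose the constant in $\gamma$ so that $C_1\lambda^2\gamma\le10^{-3}$ and $s\gamma\le1/60$. Then $|J'|\le3200\,C_1k\lambda^2$, which defines $m$.

In an unspoiled column, the $s$ further entries add at most $s\gamma\le1/60$ to the quadratic form in (3). So we may take $J=[N]\setminus J'$. ∎

### 7.8 Proof of Lemma 5

Bars denote multiplication by $D^{-1/2}$. Then $\|\bar F\|_F\le1$ and $\|\bar E\|_F\le\kappa$. Since $(\mathrm{Id}-H)^2\preceq\mathrm{Id}-H$, we also have
$$\|(\mathrm{Id}-H)\bar L\|_F^2\le\|Z^{-1/2}L\|_F^2\le6400. \tag{7}$$
From here on, all sums and norms are over the columns in $J$.

Let $\Delta_t=E_t-\bar E$. In iteration $t$ we have $R=\bar E+G$, where
$$G=H\Delta_t+(\mathrm{Id}-H)\bar L+(\mathrm{Id}-H)\bar F.$$
Every feasible mask $\omega'$ satisfies
$$\sum\omega'_{ij}G_{ij}^2\le3\big(\tfrac1{30}\|\Delta_t\|_F^2+1+1\big). \tag{8}$$
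The first term comes from the column constraint. The second comes from the row constraint, resilience and (7), since the rows of $(\mathrm{Id}-H)\bar L$ lie in the row space of $L$. Resilience applies to fractional masks because a row of such a mask is an average of indicators of sets of size at most $b$.

Let $\omega$ be the computed mask. Define $\omega^*$ to be the indicator of the support of $E$ on $J$, and to equal $\omega$ on the other columns. Its row sums are at most $b/2+m\le b$, so it is feasible by Lemma 4.

Compare the objective values of $\omega$ and $\omega^*$. The columns outside $J$ cancel, and on $J$ we have $R=G$ wherever $\omega^*=0$. Therefore
$$\sum\omega^*(1-\omega)R^2\le\sum(1-\omega^*)\omega R^2+\tfrac12\le\sum\omega G^2+\tfrac12. \tag{9}$$

Entrywise, $\Delta_{t+1}=\omega G$ where $\omega^*=0$, and $\Delta_{t+1}=G-(1-\omega)R$ where $\omega^*=1$. By (9) and then (8),
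$$\|\Delta_{t+1}\|_F^2\le3\sum\omega G^2+2\sum\omega^*G^2+1\le\tfrac12\|\Delta_t\|_F^2+31.$$
Since $\|\Delta_0\|_F^2\le2^{T_0}$, we obtain $\|\Delta_{T_0}\|_F^2\le63$. Finally, $D^{-1/2}(W-L)=\bar F-\Delta_{T_0}$ has norm at most $9$. ∎

### 7.9 Proof of Lemma 6

Initially $H=0$ and $\|Z^{-1/2}L\|_F\le1$. Suppose the hypotheses hold at the start of a round.

Put $Y^*=Z^{-1/2}L$ and $Y^0=Z^{-1/2}W$, and let subscripts select columns. Since $Z\succeq D$, Lemma 5 gives $\|(Y^0-Y^*)_J\|_F\le9$.

Let $K$ be the set of the $m$ longest columns of $Y^0$, and let $J'=[N]\setminus J$. As $|K\cup J'|\le b$, resilience gives $\|Y^*_{K\cup J'}\|_F\le1$. Moreover $|J'\setminus K|\le|K\setminus J'|$, so
$$\|Y^0_{J'\setminus K}\|_F\le\|Y^0_{K\setminus J'}\|_F\le10.$$
Adding these three bounds gives $\|Y-Y^*\|_F\le20$.

The matrix $\Pi Y$ is a best rank-$k$ approximation of $Y$, and $Y^*$ has rank at most $k$. Hence $\|(\mathrm{Id}-\Pi)Y\|_F\le20$ and $\|(\mathrm{Id}-\Pi)Y^*\|_F\le40$.

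Step 2 replaces $Z$ by $Z^{1/2}(\mathrm{Id}+3\Pi)Z^{1/2}$. The quantity $\|Z^{-1/2}L\|_F^2$ becomes
$$\|(\mathrm{Id}-\Pi)Y^*\|_F^2+\tfrac14\|\Pi Y^*\|_F^2\le1600+1600.$$
Step 3 at most doubles it. Step 4 only increases $Z$, so it cannot raise this quantity. That step ends in a balanced state by Lemma 7, whose proof does not use the present lemma. ∎

### 7.10 Proof of Lemma 7

Consider the potential
$$\Phi=\ln\det Z-\ln\det D=\ln\det(\mathrm{Id}+\Gamma^{1/2}D^{-1}\Gamma^{1/2})\ge0.$$
It starts at zero and changes as follows.

- Step 2 raises it by $k\ln4\le2k$.
- Step 3 does not raise it.
- Doubling one $D_{ii}$ multiplies $\det Z$ by $2-H_{ii}$. This changes $\Phi$ by $\ln(1-H_{ii}/2)\le-\gamma/2$.
- Doubling all of $D$ changes $\Phi$ by $\ln\det(\mathrm{Id}-H/2)\le-8k$.

So there are at most $T/4$ global doublings and at most $4kT/\gamma$ single doublings.

Let $u_i=\log_2D_{ii}$, a nonnegative integer. Define a counter $u$ that starts at $T_0$, rises by one at each global doubling, and falls by one in Step 3 when it is positive. The counter falls at most $T_0+T/4=T/2$ times. Hence at least $T/2$ rounds start with $u=0$.

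The gap $u_i-u$ starts at zero, stays nonnegative, and rises only at single doublings of $D_{ii}$. It falls by one in each round that starts with $u=0$ and $u_i>0$. The sum of $n-|I|$ over the rounds that start with $u=0$ is therefore at most $4kT/\gamma$. One of these rounds has $n-|I|\le8k/\gamma$. ∎

### 7.11 Proof of Theorem 2

Lemma 7 bounds $n-|I|$ for the returned round. By Lemmas 4–6, that round has a set $J$ of at least $N-m$ columns on which $\|D^{-1/2}(W-L)\|_F\le9$. Since $D_{ii}=1$ on $I$, the error bound follows.

The algorithm makes polynomially many matrix operations and solves $O(\log^2\kappa)$ semidefinite programs. Their objective coefficients are bounded, since $\|R\|_F\le T_0\|M\|_F$. Each feasible region lies in the unit cube and contains the cube of side $\min(1/30,b/N)$ at the origin. The ellipsoid method therefore finds a feasible solution with additive error $1/2$ in time $\mathrm{poly}(n,N,\log\kappa)$. ∎

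### 7.12 Proof of Corollary 3

We may assume $k<n$, since otherwise $I$ can be empty. Let the columns of $L$ be $\mu$ plus the projection of $x_j-\mu$ onto the top $k$ eigenvectors of $\Sigma$, and let $F=X-L$. Then $L$ has rank at most $k+1$. A Chernoff bound gives $\|F\|_F^2\le2N\tau=:\sigma^2$ with probability $1-e^{-cN}$.

Every $y$ in the row space of $L$ has the form $y_j=a+\langle v,g_j\rangle$, where $g_1,\dots,g_N\in\mathbb R^k$ are independent standard Gaussians. Normalize so that $a^2+\|v\|_2^2=1$. Let $b=\lfloor\eta N\rfloor$ for a small constant $\eta\le1/256$.

Apply the standard singular value bounds for Gaussian matrices, with a union bound over sets $S$ of size $b$. With probability $1-e^{-cN}$, for all such $y$ and $S$,
$$\tfrac12\sqrt N\le\|y\|_2\le2\sqrt N,\qquad\|y_S\|_2\le\sqrt k+C\sqrt{\eta N\ln(e/\eta)}.$$
So $L$ is $b$-resilient when $\eta$ is small enough and $N\ge Ck$.

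Take $\rho_0=\min(10^{-4},\eta/10)$. By (6) with $\rho$ in place of $p$, with probability $1-O(1/N)$ each row has at most $3\rho N+2\lambda\le b/2$ corrupted entries.

Clip all observed entries at $\pm CB\sqrt\lambda$. With probability $1-O(1/N)$, this changes no clean entry. It also ensures that $\|L\|_F,\|E\|_F\le\sigma+CB\sqrt{nN\lambda}$. Theorem 2 now gives $\|(W-X)_{I\times J}\|_F\le10\sigma$. ∎

### 7.13 Proof of Corollary 4

Apply Corollary 3 with $k=r$. It gives $\|(W-X)_{I\times J}\|_F\le\xi$, where $\xi$ is chosen below. We have $n-|I|<m_A$ and $N-|J|\le m=O(r\lambda^2)$.

Choose a uniformly random set $J_0$ of $N_0=\lceil C(r+\lambda)\rceil$ columns. With probability at least $0.95$, the following three statements hold.

1. We have $J_0\subseteq J$, because $N_0m/N$ is small.
2. Each row has at most $\eta N_0$ corrupted entries in $J_0$, by Hoeffding's inequality for sampling without replacement.
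3. For every $y_j=a+\langle v,g_j\rangle$ as in Section 7.12, writing $|y|^2=a^2+\|v\|_2^2$,
$$\|y_{J_0}\|_1\ge\tfrac12N_0|y|,\qquad\|y_{J_0}\|_2\le2\sqrt{N_0}\,|y|.$$

For the third statement, note that $J_0$ is independent of $X$ and $\mathbb E|y_j|\ge0.6|y|$. Symmetrization and contraction bound the expected uniform deviation of $\|y_{J_0}\|_1/N_0$ over $|y|=1$ by $C\sqrt{r/N_0}$. The upper bound is a singular value bound.

*Recover.* Let $M_i$ denote row $i$ of the observed matrix, and $W_I$ the rows of $W$ in $I$. For each $i\notin I$, find $\hat\beta$ that minimizes $\|(M_i-\beta^\top W_I)_{J_0}\|_1$ over $\|\beta\|_2\le B$, to additive error $\xi$. Replacing $W$ by $X$ changes this objective by at most $B\xi\sqrt{N_0}$. Some feasible $\beta$ satisfies $\beta^\top X_I=X_i$.

Let $y=\hat\beta^\top X_I-X_i$, and let $S$ be the corrupted positions of row $i$ in $J_0$. Comparing the two objective values gives
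$$3B\xi\sqrt{N_0}\ge\|y_{J_0}\|_1-2\|y_S\|_1\ge(\tfrac12-4\sqrt\eta)N_0|y|\ge\tfrac14N_0|y|.$$
Use $\hat\beta^\top W_I$ as row $i$ of the recovered matrix. Since $\|y\|_2\le2\sqrt N|y|$, the choice $\xi=\zeta/(CBnN^2)$ gives $\|\hat x_j-x_j\|_2\le\zeta/N$ for all $j\in J$.

*Estimate.* Let $\hat\Sigma$ be $\zeta^2\mathrm{Id}$ plus the empirical covariance of the recovered samples in $J_0$. With probability at least $0.99$, it is within a constant factor of $\Sigma+\zeta^2\mathrm{Id}$, all clean samples satisfy $\|x_j-\mu\|_\Sigma\le C\sqrt{r+\lambda}$, and their mean has error $O(\sqrt{r/N})$.

Fix $j_0\in J_0$. Replace by $\hat x_{j_0}$ every recovered sample whose $\hat\Sigma$-distance from it exceeds $C'\sqrt{r+\lambda}$, and let $\hat\mu$ be the average. For large $C'$, no sample in $J$ is replaced. In the norm of $\Sigma+\zeta^2\mathrm{Id}$, the estimate therefore differs from the clean sample mean by $O(m\sqrt{r+\lambda}/N)$. Since $m\le\sqrt N$, the bound follows. ∎

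### 7.14 Proof of Corollary 5

Clip the observations at $\pm B_0$, where $B_0=C\sqrt\lambda$. By (6), with probability $1-O(1/N)$, each column has at most $t=2\rho n+2\lambda$ exposed entries and each row has at most $2\rho N+2\lambda$.

Apply Corollary 3 with $\tau$ so small that every column in $J$ has $\ell_1$ error at most $1/n$ on $I$. Let $\hat x_j$ equal $W$ on $I$ and the clipped observation elsewhere. If this vector is farther than $3B_0t$ from the clipped observation in $\ell_1$, use the clipped observation instead.

This fallback never occurs for $j\in J$, and it limits the error of every other column to $5B_0t$. The total error is thus at most
$$N/n+2B_0(n-|I|)(2\rho N+2\lambda)+5B_0t\,(N-|J|).$$
Both $n-|I|$ and $N-|J|$ are $O(k\lambda^2)$. Since $1\le\rho n\le\rho N$, the total is $O(k\rho N\lambda^{7/2})$. ∎
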